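\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\ind}{\mathbf{1}}

\title{\bfseries A Short Proof of the Nash Regret Bound for\\ Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash regret compares the best mean in a multi-armed bandit instance with the
geometric mean of the expected rewards that an algorithm collects. Barman, Khan,
Maiti, and Sawarni proved that, with $k$ arms and a known, moderately large
horizon $T$, a Nash regret of $O\big(\sqrt{k\log T/T}\big)$ is achievable.

We give a short, self-contained proof of this theorem that needs no exploration
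phase, confidence bounds, or concentration inequalities. It rests on the
observation that the expected reward of a known one-line update rule, LB-Prod,
never decreases from one round to the next. The proof covers every $T\ge 2$.
With plain doubling it gives the same rate for an unknown horizon, which
improves the anytime bound of Barman et al.\ by a factor of $\log T$.
\end{abstract}

\section{Introduction}

When each round of a bandit problem serves a different person, as in a clinical
trial, a good average reward can conceal very poor treatment of a few
participants. Barman, Khan, Maiti, and Sawarni \cite{BKMS23} therefore proposed
to score an algorithm by its Nash social welfare, the geometric mean of its
per-round expected rewards. The amount by which this falls short of the optimal
mean $\mu^*$ is the \emph{Nash regret}. Low average regret does not imply low
Nash regret, since a few rounds with tiny expected reward ruin a geometric mean.
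Indeed, the standard UCB algorithm can have Nash regret close to $1$
\cite{BKMS23}.

The main theorem of Barman et al.\ \cite[Theorem~2]{BKMS23} states that, for $k$
arms with rewards in $[0,1]$ and a given, moderately large horizon $T$, there is
an algorithm with Nash regret $O\big(\sqrt{k\log T/T}\big)$. This is optimal up
to $\sqrt{\log T}$, by the AM-GM inequality and the lower bound for average
regret \cite{ACFS02}. Their algorithm samples uniformly until a data-dependent
stopping time and then follows a specially designed confidence index. The
analysis has eight lemmas: one for the probability of a three-part good event,
three to locate the stopping time, three on the index, and one to assemble the
welfare bound. The purpose of this paper is to prove the theorem without that
apparatus.

\medskip\noindent
{\bf Our Results and Techniques.}
We prove the bound $26\sqrt{k\log T/T}$ for all $k$ and all $T\ge2$
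(Theorem~\ref{thm:main}). We also obtain the same rate, with a larger constant,
when the horizon is unknown (Theorem~\ref{thm:anytime}). The anytime bound in
\cite[Theorem~3]{BKMS23} has an additional factor of $\log T$.

The idea is to use an algorithm that starts from the uniform distribution and
whose expected reward is \emph{nondecreasing in time}. Then every round has
expected reward at least $\mu^*/k$. Moreover, the poor rounds, those with
expected reward below $\mu^*/4$, form an initial segment. An ordinary regret
bound, applied to this segment, shows that it is short. In the remaining rounds,
the same regret bound controls the loss in Nash welfare up to a factor of $4$.
Both the monotonicity and the regret bound follow from one first-moment
computation. We prove everything that we use, and the only analytic tool is the
inequality $\log x\le x-1$.

\medskip\noindent
{\bf Additional Related Work.}
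The algorithm is not new. It is LB-Prod of Zimmert and Marinov \cite{ZM24}, run
with negated rewards as losses. LB-Prod is a linearization of log-barrier mirror
descent, which was applied to bandits in \cite{FLLST16}. Our moment computation
and Lemma~\ref{lem:regret} follow the analysis in \cite{ZM24}, except that we
leave the smoothing of the comparator as a parameter and retain a factor $\mu^*$
in the error term. Learning rules whose expected payoff improves at each step
are called \emph{absolutely expedient} \cite{LT73,BMS04}, and it is known that
the improvement can be written as a quadratic form \cite{Oya14}, as in our
Lemma~\ref{lem:monotone}. Our contribution is to observe that LB-Prod is
monotone in this sense, and that monotonicity turns its regret bound into a Nash
regret bound of the same order (Lemma~\ref{lem:welfare}).

The later analyses of Nash regret for multi-armed bandits that we know of all
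follow an exploration phase with a confidence index. Krishna et al.\
\cite{KJBT24} use the ordinary UCB index and assume a lower bound on all the
means. Sarkar, Pandey, and Ray Chowdhury \cite{SPR25} use it after an adaptive
stopping rule. They allow sub-Gaussian rewards, and their bound has an extra
factor of $\sqrt{\log k}$. Ghosh \cite{Gho26} bounds stronger, trajectory-wise
versions of Nash regret when the means are bounded away from zero. Sarkar,
Dutta, and Ray Chowdhury \cite{SDR26} treat negative power means, also in two
phases. From this line of work we keep the separate accounting of early and late
rounds \cite{BKMS23} and the elementary inequality \eqref{eq:linearize} below,
which appears in trajectory-wise form in \cite{Gho26}.

\section{Notation and Preliminaries}

There are $k$ arms. Arm $i\in[k]$ is an unknown distribution on $[0,1]$ with
mean $\mu_i$. Write $\mu=(\mu_1,\dots,\mu_k)$, and let $i^*$ be an arm with the
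largest mean $\mu^*$. In round $t$ the algorithm chooses an arm $I_t$, based on
the past and on its own randomness, and observes a fresh sample $X_t$ from that
arm. Let $m_t=\E[\mu_{I_t}]$ be the expected reward in round $t$. This is a
deterministic number in $[0,\mu^*]$. The Nash regret is
\[
\NR_T=\mu^*-\Big(\prod_{t=1}^T m_t\Big)^{1/T}.
\]

We assume $\mu^*>0$, since otherwise $\NR_T=0$. Logarithms are natural. Our
algorithms will have $m_t>0$ in every round, so we can define the
\emph{welfare loss}
\[
\ell_t=\mu^*\log\frac{\mu^*}{m_t}\ \ge 0 .
\]
Since $1-x\le\log(1/x)$ for $x>0$,
\begin{equation}\label{eq:linearize}
\NR_T=\mu^*\bigg(1-\prod_{t=1}^T\Big(\frac{m_t}{\mu^*}\Big)^{1/T}\bigg)
\le\frac1T\sum_{t=1}^T\ell_t .
\end{equation}

\section{The LB-Prod Algorithm}

Algorithm~\ref{alg:prod} keeps a distribution $p$ over the arms. After each
pull, it moves some probability to the arm just pulled, in proportion to the
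reward. We write $\|p\|^2=\sum_j p_j^2$.

\begin{algorithm}[ht]
\caption{LB-Prod \cite{ZM24}, stated for rewards}
\label{alg:prod}
\textbf{Input:} Number of arms $k$ and step size $\eta\in(0,1/16]$.
\begin{algorithmic}[1]
\STATE Set $p=(1/k,\dots,1/k)$.
\FOR{$t=1,2,\dots$}
\STATE Draw $I_t\sim p$, pull that arm, and receive $X_t$.
\STATE For all $i\in[k]$, compute
$\displaystyle z_i=\eta X_t\Big(\ind\{I_t=i\}-\frac{p_i\,p_{I_t}}{\|p\|^2}\Big)$.
\STATE For all $i\in[k]$, replace $p_i$ by $p_i(1+z_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We have $\sum_i p_iz_i=\eta X_t(p_{I_t}-p_{I_t})=0$. Also $|z_i|\le\eta$,
because $0\le p_ip_{I_t}\le\|p\|^2$. Hence $p$ remains a probability vector,
and after $t$ rounds its entries are at least $(1-\eta)^t/k>0$. In particular,
every random variable in the analysis is bounded.

For a horizon $T$, put $\eta_T=\sqrt{k\log T/T}$.

\begin{theorem}\label{thm:main}
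For every $k$-armed instance and every $T\ge2$, Algorithm~\ref{alg:prod} with
$\eta=\min\{\eta_T,1/16\}$ has Nash regret
\[
\NR_T\le 26\sqrt{\frac{k\log T}{T}} .
\]
\end{theorem}

\subsection{Regret Analysis}

Fix any step size $\eta\in(0,1/16]$. The analysis has three steps.
\begin{itemize}
\item Lemma~\ref{lem:monotone}: the expected reward never decreases.
\item Lemma~\ref{lem:regret}: the ordinary regret is small on every initial
segment of rounds.
\item Lemma~\ref{lem:welfare}: these two facts bound the total welfare loss.
\end{itemize}

Let $p^t$ be the distribution used in round $t$, so that
$m_t=\E\langle p^t,\mu\rangle$. Let $\E_t$ denote expectation given the history
before round $t$. When $t$ is fixed, we abbreviate $p=p^t$ and set
\[
b=\frac{\sum_j p_j^2\mu_j}{\|p\|^2}\in[0,\mu^*].
\]
The variable $z_i$ is the difference of the nonnegative variables
$\eta X_t\ind\{I_t=i\}$ and $\eta X_t\,p_ip_{I_t}/\|p\|^2$. Their conditional
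means are $\eta p_i\mu_i$ and $\eta p_ib$, respectively. Therefore
\begin{equation}\label{eq:moments}
\E_t[z_i]=\eta p_i(\mu_i-b)
\qquad\text{and}\qquad
\E_t|z_i|\le 2\eta\mu^*p_i .
\end{equation}

\begin{lemma}\label{lem:monotone}
The expected rewards satisfy $\mu^*/k\le m_1\le m_2\le\cdots$.
\end{lemma}

\begin{proof}
The first arm is chosen uniformly, so $m_1\ge\mu^*/k$. The definition of $b$
gives $\sum_ip_i^2(\mu_i-b)=0$. Hence, by \eqref{eq:moments},
\[
\E_t\langle p^{t+1}-p^t,\mu\rangle
=\eta\sum_ip_i^2(\mu_i-b)\mu_i
=\eta\sum_ip_i^2(\mu_i-b)^2\ge0 .
\]
Taking expectations gives $m_{t+1}\ge m_t$.
\end{proof}

\begin{lemma}\label{lem:regret}
For every integer $n\ge0$ and every $\varepsilon\in(0,1)$,
\[
\sum_{t=1}^n(\mu^*-m_t)\le
\frac{k}{\eta}\log\frac1\varepsilon+(\varepsilon+4\eta)\mu^*n .
\]
\end{lemma}

\begin{proof}
Define a distribution $u$ and a potential $\Phi$ by
\[
u_i=(1-\varepsilon)\ind\{i=i^*\}+\frac{\varepsilon}{k},
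\qquad
\Phi(p)=\sum_i\Big(\frac{u_i}{p_i}-1-\log\frac{u_i}{p_i}\Big)\ \ge0 .
\]
Initially, $\Phi(p^1)=-\sum_i\log(ku_i)\le k\log(1/\varepsilon)$.
For $|z|\le\eta$ we have $\log(1+z)\le z$ and
$\frac1{1+z}-1=-z+\frac{z^2}{1+z}\le-z+2\eta|z|$. Thus
\begin{align*}
\Phi(p^{t+1})-\Phi(p^t)
&=\sum_i\bigg[\frac{u_i}{p_i}\Big(\frac1{1+z_i}-1\Big)+\log(1+z_i)\bigg]\\
&\le\sum_i\bigg[(p_i-u_i)\frac{z_i}{p_i}+2\eta u_i\frac{|z_i|}{p_i}\bigg].
\end{align*}
Now apply \eqref{eq:moments}. The term $b$ cancels because $\sum_i(p_i-u_i)=0$,
and we get
\[
\E_t\big[\Phi(p^{t+1})-\Phi(p^t)\big]\le
\eta\langle p^t-u,\mu\rangle+4\eta^2\mu^* .
\]
Since $\langle u,\mu\rangle\ge(1-\varepsilon)\mu^*$, taking expectations and
rearranging gives
\[
\mu^*-m_t\le
\frac{\E\,\Phi(p^t)-\E\,\Phi(p^{t+1})}{\eta}+(\varepsilon+4\eta)\mu^* .
\]
Sum this over $t\le n$ and use $\Phi(p^{n+1})\ge0$.
\end{proof}

The last step is a deterministic argument about the sequence $(m_t)$.

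\begin{lemma}\label{lem:welfare}
For every $T\ge1$,
\[
\sum_{t=1}^T\ell_t\le\frac{6k}{\eta}\log\frac{k}{\eta}+20\eta T .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:monotone}, the rounds $t\le T$ with $m_t<\mu^*/4$ are exactly
$1,\dots,\tau$ for some $\tau\ge0$. Lemma~\ref{lem:regret} with $n=\tau$ and
$\varepsilon=1/4$, together with $4\eta\le1/4$, gives
\[
\frac34\mu^*\tau\le\frac{k\log4}{\eta}+\frac12\mu^*\tau,
\qquad\text{so}\qquad
\mu^*\tau\le\frac{6k}{\eta}.
\]
For $t\le\tau$, the bound $m_t\ge\mu^*/k$ gives $\ell_t\le\mu^*\log k$. For
$\tau<t\le T$, we have
$\ell_t\le\mu^*(\mu^*/m_t-1)\le4(\mu^*-m_t)$.
Using Lemma~\ref{lem:regret} again, now with $n=T$ and $\varepsilon=\eta$,
\[
\sum_{t=1}^T\ell_t
\le\mu^*\tau\log k+4\sum_{t=1}^T(\mu^*-m_t)
\le\frac{6k}{\eta}\log k+\frac{4k}{\eta}\log\frac1\eta+20\eta\mu^*T .
\]
The claim follows because $\mu^*\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

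If $\eta_T>1/16$, then $\NR_T\le1<16\eta_T$. Otherwise $\eta=\eta_T$, and so
$k/\eta=\eta T/\log T\le T$. Lemma~\ref{lem:welfare} then gives
\begin{equation}\label{eq:total}
\sum_{t=1}^T\ell_t\le 6\,\frac{\eta T}{\log T}\,\log T+20\eta T
=26\sqrt{kT\log T},
\end{equation}
and the theorem follows from \eqref{eq:linearize}. \qed

\paragraph{Remark 1.}
The lower bound $m_t\ge\mu^*/k$ by itself gives only
$\ell_t=O(\log k)\cdot(\mu^*-m_t)$, which would cost a factor of $\log k$.
Monotonicity lets us count the poor rounds using Lemma~\ref{lem:regret} with a
constant $\varepsilon$. This is why $\log k$ and $\log(1/\eta)$ are added in
Lemma~\ref{lem:welfare} rather than multiplied.

\paragraph{Remark 2.}
Theorem~\ref{thm:main} gives the full statement of \cite[Theorem~2]{BKMS23} and
removes its requirement that $T$ be moderately large. It does so with a
different algorithm, so it says nothing about the confidence-bound algorithms of
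that paper. The proof in \cite{BKMS23} also yields an extra factor of
$\sqrt{\mu^*}$ when $\mu^*$ is not too small. That factor is not part of their
theorem, and we do not claim it.

\section{Anytime Guarantee for Nash Regret}

Welfare losses add over rounds, so the standard doubling trick applies directly
to \eqref{eq:total}. Let $W_1$ be the least integer $W\ge2$ with
$\eta_W\le1/16$, and let $W_h=2^{h-1}W_1$. Since $W_1\ge3$ and $(\log W)/W$
decreases for $W\ge3$, we have $\eta_{W_h}\le1/16$ for every $h$. In epoch
$h=1,2,\dots$, the anytime algorithm runs a fresh copy of
Algorithm~\ref{alg:prod} with step size $\eta_{W_h}$ for $W_h$ rounds.

\begin{theorem}\label{thm:anytime}
For every $k$-armed instance, the anytime algorithm satisfies, at every round
$T\ge2$,
\[
\NR_T\le180\sqrt{\frac{k\log T}{T}} .
\]
\end{theorem}

\begin{proof}
If $T<W_1$, then $\NR_T\le1<16\eta_T$. Otherwise, let $H$ be the epoch that
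contains round $T$. Then $W_H=W_1+\sum_{h<H}W_h\le2T$. As $\ell_t\ge0$, we may
extend the sum of the losses to the end of epoch $H$ and apply \eqref{eq:total}
to each epoch:
\[
\sum_{t=1}^T\ell_t
\le26\sum_{h=1}^H\sqrt{kW_h\log W_h}
\le\frac{26\sqrt{2kT\log(2T)}}{1-2^{-1/2}}
\le180\sqrt{kT\log T}.
\]
The last step uses $\log(2T)\le2\log T$. Now apply \eqref{eq:linearize}.
\end{proof}

\section{Conclusion and Future Work}

The Nash regret bound follows from two properties of an algorithm: a regret
bound on initial segments, and an expected reward that starts at $\mu^*/k$ or
more and never decreases. Lemma~\ref{lem:welfare} uses nothing else, so
monotone algorithms for linear or contextual bandits could lead to similarly
short proofs there. It is also natural to ask whether another monotone rule
attains Nash regret $O\big(\sqrt{k/T}\big)$, with no logarithmic factor.

\end{document}
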